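\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\Pp}{\mathsf P}
\newcommand{\Ee}{\mathsf E}
\newcommand{\Rp}{\mathbb R_+}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}
\newcommand{\cJ}{\mathcal J}
\newcommand{\tpi}{\widetilde\pi}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[On the inverse problem of an annuity purchase]{On the inverse problem of an annuity purchase: stopping rules with prescribed laws under two measures}
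\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An individual invests in an exponential L\'evy fund with finite mean. Up to a finite horizon she may convert it into one of finitely many annuities, whose prices and fees depend on age. The number of purchases and the wealth converted, by age and contract, are the laws of her stopping rule under two equivalent measures. We give a necessary and sufficient condition for a pair of laws to arise in this way. Every such pair is produced by a possibly randomised \emph{band rule}: at each age the buyers of a contract have wealth in an interval, and nobody waits in its interior. All band rules with the same pair of laws have the same joint law of age and wealth at purchase, and every band rule is optimal for a tariff which we construct. No regularity or monotonicity is assumed. This solves a two-measure version of the inverse first-passage problem.

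For one contract, a fund with a Brownian component and a convex, non-affine terminal payoff, we deduce that a compact set lying before the horizon is an optimal stopping region if and only if its time sections are intervals. For a constant fee, a single finite boundary which is bounded away from zero determines the subjective mortality force, given the financial data and the subjective annuity value at the horizon.
\end{abstract}

\maketitle

\section{Introduction}

People who retire with their savings in a fund have to choose when to exchange the fund for a life annuity. The choice depends on market returns, on the terms offered by the insurer and on how long the individual expects to live. The insurer does not observe these expectations. It observes how many contracts are sold at each age and how much wealth is paid for them. It is natural to ask which records of this kind are possible, which of them can be explained by optimal behaviour, and how much of that behaviour they reveal.

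The literature that began with Yaari \cite{Y} studies the direct problem, in which the model is given and the purchase rule is sought. With a constant mortality force and various preferences, it is optimal to buy below a threshold in Stabile \cite{St}, outside an interval in Gerrard et al.\ \cite{GHV}, and inside an interval in Liang et al.\ \cite{LPG}. With age-dependent mortality, Milevsky and Young \cite{MY} find a deterministic purchase age. Hainaut and Deelstra \cite{HD} maximise expected cashflows for a jump-diffusion fund and compute a moving threshold numerically. A random change of health is considered by Buttarazzi \cite{Bu}.

Our starting point is the paper of De Angelis and Stabile \cite{DS}. They remove the jumps from the model of \cite{HD} and assume that the coefficients of the running reward keep their signs. They then prove that there is a single, locally Lipschitz boundary, which their numerical examples show can be non-monotonic. For diffusions, the step from Lipschitz to $C^1$ boundaries has since been made in \cite{DL}. When a coefficient changes sign, \cite[Sec.~6]{DS} suggests a stopping region with sections $[b_1(t),b_2(t)]$ and leaves its shape open.

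Two features of \cite{DS} lead to the present work. The payoff is affine in the fund's value, and the estimates there involve the stopping time under two measures: the original measure $\Pp$, and the measure $\widetilde\Pp$ that has the fund as num\'eraire. Because the payoff is affine, the value of a rule depends only on its laws under $\Pp$ and $\widetilde\Pp$. These two laws are precisely the insurer's records, and we call the pair the \emph{profile} of the rule.

Our main result, Theorem \ref{thm:main}, holds on a finite horizon for every exponential L\'evy fund with finite mean and every finite menu of contracts. It describes all profiles by an explicit recursion. It shows that every profile, whatever behaviour generated it, is also the profile of a \emph{band rule}, with two moving boundaries for each contract. The joint law of age and wealth at purchase under this rule is unique. Finally, every band rule is optimal for a suitable measurable schedule of affine payoffs. Band rules may require randomisation. They are ordinary entry times if the fund's law has no atoms, nobody buys at time zero and the two boundaries do not coincide (Proposition \ref{prop:entry}).

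We draw two consequences for a single contract. The first concerns shape. Suppose that prices and fees may depend on age, the fund has a Brownian component, and the terminal payoff is convex but not affine. Then every compact set before the horizon whose sections are intervals is exactly an optimal stopping region (Theorem \ref{thm:shape}). By contrast, with the constant fee and the sign condition of \cite[Sec.~6]{DS}, the boundary $b_2$ is always infinite (Proposition \ref{prop:ends}). The second consequence concerns beliefs. With a constant fee, a single finite boundary bounded away from zero determines the subjective mortality force, once the financial data and one terminal constant are known (Theorem \ref{thm:ident}).

The probabilistic problem closest to ours is Shiryaev's inverse first-passage problem, in which \emph{one} law is prescribed and one barrier is sought. Existence goes back to Anulova \cite{An}. Uniqueness was proved by Chen et al.\ \cite{CCCS} and by Ekstr\"om and Janson \cite{EJ}, and Klump and Savov \cite{KlS} treat L\'evy processes. Beiglb\"ock et al.\ \cite{BEES} approach the problem through optimal transport. Kruse and Strack \cite{KS} solve the corresponding inverse optimal stopping problem. For a diffusion and a single-crossing payoff, they make one c\`adl\`ag barrier with summable downward jumps optimal by adding a function of time to the payoff.

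Two laws appear in sequential testing. In discrete time, Weiss \cite{W} improves any test of two simple hypotheses by a test with two moving thresholds. Kiefer and Weiss \cite{KW} give conditions under which such a test is determined by its two sample-size distributions. We know of no earlier existence and uniqueness theorem for two prescribed laws in continuous time. For Brownian motion, Theorem \ref{thm:main} describes all pairs of laws that a stopping time and a finite-valued decision can have under two different drifts, on a finite horizon.

The proof has three parts. We build a value function from a given band by alternating the transition semigroup with linear interpolation. We build a rule from a given profile by always selling to a central group of those still waiting. An exchange between two independent individuals then shows that this rule is a band rule. Each part has a precedent. Convex dual functions which are affine on pooling intervals appear in the static problem of Dworczak and Martini \cite{DM}. The central group is the shadow of an atom, due to Beiglb\"ock and Juillet \cite{BJ}, whose potential is computed in \cite{BHN}. The exchange is a version of the stop-go argument of \cite{BCH,BEES}, arranged so that it preserves both laws.

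Section \ref{sec:form} sets out the model and the main theorem, which is proved in Sections \ref{sec:value} and \ref{sec:bound}. Section \ref{sec:shape} deals with the shape of stopping regions and Section \ref{sec:fee} with the constant fee. Section \ref{sec:final} discusses the scope of the results. Two auxiliary lemmas are proved in the Appendix.

\section{Problem formulation}\label{sec:form}

Throughout, $T<\infty$ is fixed and $\Rp=(0,\infty)$. An interval may be empty or a single point.

\subsection{Financial and demographic models}
Let $Y$ be a real L\'evy process with $Y_0=0$ and $\Ee e^{Y_1}=1$, and let $\sigma\ge0$ be the coefficient of its Brownian part. Then $Z=e^Y$ is a martingale. Taking initial wealth as the monetary unit, the fund's value is
\[
X_t=e^{(\theta-\alpha)t}Z_t ,
\]
where $\theta$ is the mean return and $\alpha\ge0$ is the dividend rate. Every exponential L\'evy process with finite mean has this form. We use $Z$ as the state variable and write
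\[
Z^{t,z}_s=zZ_s/Z_t\quad(s\ge t),\qquad P_h\psi(z)=\Ee\,\psi(zZ_h),\qquad d\widetilde\Pp=Z_T\,d\Pp .
\]
The following facts are standard, and a proof is in the Appendix.

\begin{lemma}\label{lem:levy}
We have $\Ee\sup_{t\le T}Z_t<\infty$. If $\sigma>0$, then $\Pp(\sup_{t\le T}|Y_t-\omega(t)|<\eps)>0$ for every $\eps>0$ and every continuous $\omega$ with $\omega(0)=0$.
\end{lemma}

The individual has age $\eta$ at time zero, a discount rate $\rho>0$ and a continuous subjective mortality force $\mu^S\ge0$. Her time of death is independent of all other variables. We set
\[
p(t)=\exp\Big(-\int_0^t\mu^S(\eta+s)ds\Big),\qquad D(t)=\int_t^\infty e^{-\rho s}p(s)\,ds .
\]
Her valuation at time $t$ of a unit life annuity is $a^S_{\eta+t}=e^{\rho t}D(t)/p(t)$.

\subsection{The optimisation problem}
There are $m\ge1$ contracts, and we put $\cE=[0,T]\times\{1,\dots,m\}$. When $m=1$ we omit the contract from the notation.

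A \emph{rule} is a pair $(\tau,\xi)$ defined on a probability space with a filtration $(\cG_t)$ that satisfies the usual conditions. We require that $Y$ is adapted and that its increments after $t$ are independent of $\cG_t$. The purchase time $\tau$ is a stopping time with values in $[0,T]\cup\{\infty\}$, and the contract $\xi\in\{1,\dots,m\}$ is $\cG_\tau$-measurable. Thus a rule may use randomisation, or any information that does not anticipate the fund.

Contract $j$, bought at time $t$, pays $(X_t-K(t,j))/a(t,j)$ per year for life. Here $a>0$ is the price and $K$ is a fee, or an incentive if it is negative. Until the purchase the individual receives dividends, and she bequeaths the fund if she dies. On $\{\tau=\infty\}$ she receives a settlement at time $T$. Since $Z$ is a martingale, dividends and bequest have expected present value $\Ee[A_0(\tau\wedge T)Z_{\tau\wedge T}]$, where
\[
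A_0(t)=\int_0^te^{(\theta-\alpha-\rho)s}p(s)\big(\alpha+\mu^S(\eta+s)\big)ds .
\]
The expected present value of all cashflows is therefore
\begin{equation}\label{gain}
\cJ(\tau,\xi)=\Ee\big[\one_{\{\tau\le T\}}L(\tau,\xi,Z_\tau)+\one_{\{\tau=\infty\}}\varphi(Z_T)\big],\qquad L(t,j,z)=A(t,j)z+B(t,j),
\end{equation}
with
\begin{equation}\label{AB}
A(t,j)=A_0(t)+e^{(\theta-\alpha)t}\frac{D(t)}{a(t,j)},\qquad B(t,j)=-K(t,j)\frac{D(t)}{a(t,j)} .
\end{equation}
The function $\varphi(z)$ is $A_0(T)z$ plus the present value of the settlement.

We call any bounded Borel map $(A,B):\cE\to\mathbb R^2$ a \emph{tariff}. For a product $R$ of two compact intervals, let $\cK_R$ be the set of convex functions on $\Rp$ all of whose chords have (slope, intercept) in $R$. Their supporting lines then have coefficients in $R$ too. A \emph{terminal payoff} is a function $\varphi$ that belongs to some $\cK_R$. In \cite{DS} one has $m=1$, $K$ constant and $\varphi=L(T,\cdot)$. A settlement that offers the better of an annuity and cash gives a maximum of two affine functions.

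Let $V(t,z)$ be the supremum of \eqref{gain} over rules with $\tau\ge t$, when $Z$ is replaced by $Z^{t,z}$. The stopping region is
\[
\cS=\{(t,z)\in[0,T]\times\Rp: V(t,z)=\max\nolimits_jL(t,j,z)\},
\]
and $\cS_t$ is its section at time $t$. The gain of a fixed rule is convex in $z$. Hence $V(t,\cdot)$ is convex, and each set $\{z:V(t,z)=L(t,j,z)\}$ is an interval.

\subsection{The inverse problem}
The \emph{profile} of a rule is the pair of measures on $\cE$ given by
\[
\pi(\,\cdot\,)=\Pp\big((\tau,\xi)\in\cdot\,\big),\qquad
\tpi(\,\cdot\,)=\widetilde\Pp\big((\tau,\xi)\in\cdot\,\big)=\Ee\big[Z_\tau;(\tau,\xi)\in\cdot\,\big].
\]
Up to deterministic factors for survival and growth, $\pi$ counts the purchases in a large population of independent individuals, and $\tpi$ measures the wealth converted. Those still waiting at time $t$ are described by
\[
\lambda_t(dz)=\Pp(\tau>t,\ Z_t\in dz).
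\]
In this notation
\begin{equation}\label{gain2}
\cJ(\tau,\xi)=\int_\cE A\,d\tpi+\int_\cE B\,d\pi+\int\varphi\,d\lambda_T .
\end{equation}
For a finite measure $\lambda$ on $\Rp$ we write $U_\lambda(y)=\int(y-z)^+\lambda(dz)$. This function determines $\lambda$.

\begin{definition}
A \emph{band} is a family $I(t,j)$, $(t,j)\in\cE$, of relatively closed intervals of $\Rp$ with Borel endpoints. Put $O_t=\bigcup_j\inte I(t,j)$. A rule is a \emph{band rule} if for some band
\begin{itemize}
\item[(B1)] $Z_\tau\in I(\tau,\xi)$ a.s.\ on $\{\tau\le T\}$;
\item[(B2)] $\lambda_t(O_t)=0$ for every $t\in[0,T]$.
\end{itemize}
\end{definition}

For $m=1$, the entry time into a closed set whose sections are intervals is a band rule.

We now describe the test for a pair $(\pi,\tpi)$ of measures on $\cE$, each of mass at most one. Fix $n\ge0$ and let $\delta=2^{-n}T$ and $t_k=k\delta$. Set $\Delta_0=\{0\}$ and $\Delta_k=(t_{k-1},t_k]$ for $1\le k\le2^n$. For $y>0$ define
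\begin{align*}
h_k(y)&=\sum_{j=1}^m\big(y\,\pi(\Delta_k\times\{j\})-\tpi(\Delta_k\times\{j\})\big)^+,\\
r_k(y)&=\big(y\,[1-\pi(t\le t_k)]-[1-\tpi(t\le t_k)]\big)^+ .
\end{align*}
Let $\conv$ denote the largest convex minorant on $\Rp$. Starting from $W_0(y)=(y-1)^+$, set
\begin{equation}\label{rec}
U^n_{t_k}=\conv(W_k-h_k),\qquad W_{k+1}(y)=\Ee\big[Z_\delta\,U^n_{t_k}(y/Z_\delta)\big],
\end{equation}
for as long as
\begin{equation}\label{test}
W_k\ge h_k+r_k\quad\text{on }\Rp .
\end{equation}
We write $\mathbb D$ for the union of the grids $\{t_k\}$ over all $n$.

\begin{theorem}\label{thm:main}
Let $\pi,\tpi$ be measures on $\cE$ of mass at most one.
\begin{itemize}
\item[(a)] The pair $(\pi,\tpi)$ is the profile of a rule if and only if \eqref{test} holds for all $n\ge0$ and $0\le k\le 2^n$.
\item[(b)] In that case it is the profile of a band rule.
\item[(c)] All band rules with this profile have the same law of $(\tau,Z_{\tau\wedge T})$ and the same measures $\lambda_t$. For $t\in\mathbb D$, the functions $U^n_t$ decrease to $U_{\lambda_t}$ as $n\to\infty$.
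\item[(d)] For every band and every $\varphi\in\cK_R$ there is a tariff with values in $R$ under which all band rules for that band maximise $\cJ$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:price}
Suppose $\varphi'(0+)>A_0(T)$, which says that the settlement increases with wealth at a positive rate. If $R$ is chosen minimal, the tariff in (d) satisfies $A(t,j)>A_0(t)$. Then \eqref{AB} can be solved for a positive price and a fee, so the tariff is an actual menu of annuities. This holds for every subjective mortality force.
\end{remark}

\section{Construction of the value function}\label{sec:value}

In this section the band is given and we look for a problem that it solves. On $\{\tau=\infty\}$ an expression $\phi(\tau,Z_\tau)$ is to be read as $\varphi(Z_T)$.

\begin{proposition}\label{prop:phi}
Fix a band and $\varphi\in\cK_R$. There is a Borel function $\phi$ on $[0,T]\times\Rp$ with the following properties.
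\begin{itemize}
\item[(i)] $\phi(t,\cdot)$ belongs to $\cK_R$ and is affine on each $I(t,j)$. Moreover $\phi$ is non-increasing in $t$, and $\phi(T,\cdot)\ge\varphi$ with equality if $O_T=\emptyset$.
\item[(ii)] For all $(t,z)$ and every rule with $\tau\ge t$,
\begin{equation}\label{super}
\Ee\,\phi(\tau,Z^{t,z}_\tau)\le\phi(t,z).
\end{equation}
Equality holds if $\Pp(\tau>s,\ Z^{t,z}_s\in O_s)=0$ for all $s\in[t,T]$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{1. (finitely many intervals)} The class $\cK_R$ is closed under pointwise limits and under replacing a function by its chord on a compact interval. It is also preserved by $P_h$. Indeed, if the chord of $\psi$ over $[uZ_h,vZ_h]$ has coefficients $(a,b)$, then the chord of $P_h\psi$ over $[u,v]$ has coefficients $(\Ee[Z_ha],\Ee b)\in R$. By Jensen's inequality, $P_h\psi\ge\psi$.

Let $F$ be a finite set of pairs $(s,J)$, where $J\subset O_s$ is a compact interval and intervals with the same $s$ are disjoint. Let $C^F_s$ be the operator that replaces a function by its chord on each $J$ with $(s,J)\in F$. Define $\phi^F$ backwards in time by
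\[
\phi^F(T+,\cdot)=\varphi,\qquad \phi^F(s,\cdot)=C^F_s\phi^F(s+,\cdot),\qquad \phi^F(s+,\cdot)=P_{s'-s}\phi^F(s',\cdot),
\]
where $s<s'\le T$ and $(s,s')$ contains no time of $F$. Then $\phi^F(s,\cdot)\in\cK_R$ and $\phi^F$ is non-increasing in time.

The function $d_s=\phi^F(s,\cdot)-\phi^F(s+,\cdot)$ is non-negative and vanishes outside $O_s$. It is zero for all but finitely many $s$. By construction the process
\[
\phi^F(s+,Z^{t,z}_s)+\sum_{t\le u\le s}d_u(Z^{t,z}_u),\qquad s\in[t,T],
\]
is a right-continuous martingale in the filtration of any rule. Optional sampling at $\tau\wedge T$ gives
\begin{equation}\label{dynkin}
\phi^F(t,z)=\Ee\,\phi^F(\tau,Z^{t,z}_\tau)+\sum_{t\le s\le T}\Ee\big[d_s(Z^{t,z}_s);\tau>s\big].
\end{equation}
Thus (ii) holds for $\phi^F$.

\emph{2. (the whole band)} Write $F\preceq F'$ if each interval of $F$ is contained in an interval of $F'$ with the same time. Merging overlapping intervals shows that this order is directed. For convex $\psi$, the function $C^F_s\psi$ is the smallest convex majorant of $\psi$ that is affine on the intervals of $F$ at time $s$. Hence $F\preceq F'$ implies $\phi^F\le\phi^{F'}$.

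Put $\phi=\sup_F\phi^F$, which is the limit of an increasing net. Given a compact interval $J\subset O_t$, the functions $\phi^F(t,\cdot)$ with $F\succeq\{(t,J)\}$ are affine on $J$, and so is their limit. By continuity in $z$ we obtain (i).

\emph{3. (reduction to a sequence)} Let $N\subset[0,T]$ be a countable set that contains $\mathbb D$ and all discontinuities of the monotone functions $\phi(\cdot,z)$ with $z$ rational. Choose $F_1\preceq F_2\preceq\cdots$ so that $\phi^{F_n}(t,z)\uparrow\phi(t,z)$ for all $t\in N$ and rational $z$. If $t\notin N$ and $z$ is rational, then
\[
\lim_n\phi^{F_n}(t,z)\ge\sup_{s\in N,\,s>t}\ \lim_n\phi^{F_n}(s,z)=\sup_{s\in N,\,s>t}\phi(s,z)=\phi(t,z).
\]
The functions are uniformly Lipschitz in $z$, so $\phi^{F_n}\uparrow\phi$ everywhere. Therefore $\phi$ is Borel, and (ii) follows from \eqref{dynkin} by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(d)]
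Choose a Borel function $z(t,j)\in I(t,j)$, lying in the interior of $I(t,j)$ whenever possible. Take $z(t,j)=1$ if $I(t,j)$ is empty. Let $L(t,j,\cdot)$ be the right tangent to $\phi(t,\cdot)$ at $z(t,j)$. This defines a tariff with values in $R$, and
\begin{equation}\label{tariff}
L(t,j,\cdot)\le\phi(t,\cdot)\quad\text{on }\Rp,\qquad L(t,j,\cdot)=\phi(t,\cdot)\quad\text{on }I(t,j).
\end{equation}
Every rule therefore satisfies
\[
\cJ(\tau,\xi)\le\Ee\,\phi(\tau,Z_\tau)\le\phi(0,1).
\]
For a band rule the first inequality is an equality by (B1), and the second by (B2).
\end{proof}

Since $\varphi$ is arbitrary, we obtain an extremal property of band rules.

\begin{corollary}\label{cor:uniq}
Consider a band rule with profile $(\pi,\tpi)$ and any rule with profile $(\pi',\tpi')$. Let $\lambda_t$ and $\lambda'_t$ describe those still waiting under each. Then, with $\|\cdot\|$ the total variation norm,
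\begin{equation}\label{stab}
U_{\lambda'_t}(y)-U_{\lambda_t}(y)\le y\,\|\pi-\pi'\|+\|\tpi-\tpi'\|,\qquad t\in[0,T],\ y>0 .
\end{equation}
Two band rules with the same profile have the same $\lambda_t$ and the same law of $(\tau,Z_{\tau\wedge T})$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main}(d) on the horizon $t$, with $\varphi(z)=(y-z)^+$ and $R=[-1,0]\times[0,y]$. Comparing the two rules by means of \eqref{gain2} gives \eqref{stab}. If both are band rules with the same profile, we may exchange their roles, so $\lambda_t=\lambda'_t$.

Let $\Ee e^{iuY_t}=e^{t\Psi(u)}$. Optional sampling gives, for $u\in\mathbb R$ and $t\le T$,
\[
\Ee\big[e^{iuY_\tau-\tau\Psi(u)};\tau\le t\big]=1-e^{-t\Psi(u)}\int z^{iu}\lambda_t(dz).
\]
Hence $(\lambda_t)$ determines the complex measures $\Ee[e^{iuY_\tau};\tau\in ds]$ on $[0,T]$, and with them the law of $(\tau,Z_\tau)$ on $\{\tau\le T\}$. On $\{\tau=\infty\}$ the law of $Z_T$ is $\lambda_T$.
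\end{proof}

\begin{remark}\label{rem:shir}
Let $m=1$ and let each $I(t)$ be empty or of the form $[b(t),\infty)$. In the proof above $0\le\phi\le y$, so $L(t,\cdot)$ is constant when $I(t)\ne\emptyset$. Otherwise we may take $L(t,\cdot)=0$. The term with $\tpi$ then disappears from \eqref{stab}, and among such rules $\pi$ alone determines the law of $(\tau,Z_{\tau\wedge T})$. This recovers uniqueness in the classical inverse first-passage problem for the processes considered here.
\end{remark}

\section{Construction of the boundaries}\label{sec:bound}

Now the profile is given. We call a rule \emph{maximal} if $U_{\lambda_t}\ge U_{\lambda_t'}$ for all $t\in\mathbb D$ and every other rule with the same profile. The profile fixes the mass and the first moment of $\lambda_t$, so this is maximality in convex order. By Corollary \ref{cor:uniq}, band rules are maximal. We show that maximal rules exist, and then that they are band rules.

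\subsection{Characterisation of the attainable profiles}
One step of the construction is contained in the next lemma. It is a special case of results in \cite{BJ,BHN}, and we prove it in the Appendix.

\begin{lemma}\label{lem:shadow}
Let $a_j,c_j\ge0$ for $0\le j\le m$, and let $\lambda$ be a measure on $\Rp$ with mass $\sum a_j$ and first moment $\sum c_j$. Put $h(y)=\sum_{j\ge1}(a_jy-c_j)^+$ and assume that $U_\lambda(y)\ge h(y)+(a_0y-c_0)^+$ for all $y>0$. Then $\lambda=\kappa_0+\dots+\kappa_m$, where $\kappa_j$ is a measure with mass $a_j$ and first moment $c_j$, and $U_{\kappa_0}=\conv(U_\lambda-h)$.
\end{lemma}

\begin{proposition}\label{prop:max}
Every profile satisfies \eqref{test} for all $n,k$. Conversely, if $(\pi,\tpi)$ satisfies \eqref{test} for all $n,k$, then it is the profile of a maximal rule, and $U^n_t\downarrow U_{\lambda_t}$ for $t\in\mathbb D$.
\end{proposition}

\begin{proof}
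\emph{1. (necessity)} Fix $n$. Take a rule whose profile agrees with $(\pi,\tpi)$ on the sets $\Delta_k\times\{j\}$, and put $u_k=U_{\lambda_{t_k}}$. By optional sampling,
\[
\Ee[Z_{t_k};\tau\in\Delta_k,\xi=j]=\tpi(\Delta_k\times\{j\}),\qquad \Ee[Z_{t_k};\tau>t_k]=1-\tpi(t\le t_k).
\]
Jensen's inequality gives $u_k\ge r_k$ and $W_0\ge h_0+u_0$. For $k\ge1$ it also gives
\[
\Ee\big[Z_\delta\,u_{k-1}(y/Z_\delta)\big]=\Ee\big[(y-Z_{t_k})^+;\tau>t_{k-1}\big]\ge h_k(y)+u_k(y).
\]
Each $u_k$ is convex, so induction on $k$ yields
\begin{equation}\label{dom}
W_k\ge h_k+u_k\ge h_k+r_k,\qquad U^n_{t_k}\ge u_k .
\end{equation}

\emph{2. (rules on a grid)} Assume \eqref{test} and fix $n$. We define a rule $(\tau_n,\xi_n)$ that buys only at grid times. Suppose that the law $\lambda$ of $Z_{t_k}$ on $\{\tau_n\ge t_k\}$ satisfies $U_\lambda=W_k$, as it does for $k=0$. Decompose $\lambda$ by Lemma \ref{lem:shadow}, with the coefficients of $h_k$ and $r_k$. An individual in state $z$ buys contract $j$ with probability $(d\kappa_j/d\lambda)(z)$. Those still waiting then have potential $U^n_{t_k}$, which becomes $W_{k+1}$ at the next grid time.

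The profile of this rule agrees with $(\pi,\tpi)$ on the sets $\Delta_k\times\{j\}$. The same is true of $(\tau_{n+1},\xi_{n+1})$, so \eqref{dom} gives $U^{n+1}_{t_k}\le U^n_{t_k}$.

\emph{3. (passage to the limit)} We use the compactness argument of Baxter and Chacon \cite{BC}. Let $(\cF_t)$ be the augmented filtration of $Y$. The variables
\[
N^{n,j}_t=\Pp(\tau_n\le t,\ \xi_n=j\mid Y)
\]
are $\cF_t$-measurable. Along a subsequence they converge weakly in $L^2$ to variables $N^j_t$, for all $j$ and $t\in\mathbb D$. Since they are bounded, they also converge against every test variable in $L^1$.

The limits are non-negative and non-decreasing in $t$, and their sum over $j$ is at most one. Moreover
\begin{equation}\label{Nprof}
\Ee N^j_t=\pi([0,t]\times\{j\}),\qquad\Ee[Z_tN^j_t]=\tpi([0,t]\times\{j\}),\qquad t\in\mathbb D .
\end{equation}
The first identity shows that $N^j$ is a.s.\ right-continuous on $\mathbb D$. It therefore extends to an adapted right-continuous process on $[0,T]$.

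Given $Y$, draw $(\tau,\xi)$ so that $\Pp(\tau\le t,\xi=j\mid Y)=N^j_t$, and give the remaining mass to $\tau=\infty$. Let $\cG_t$ be generated by $\cF_t$ and the events $\{\tau\le s,\xi=j\}$ with $s\le t$. Because $N^j$ is adapted, the increments of $Y$ after $t$ are independent of $\cG_t$. This property survives the usual augmentation. So $(\tau,\xi)$ is a rule, and its profile is $(\pi,\tpi)$ by \eqref{Nprof}. Finally, for $t\in\mathbb D$,
\[
U_{\lambda_t}(y)=\Ee\Big[(y-Z_t)^+\Big(1-\sum_jN^j_t\Big)\Big]=\lim_nU^n_t(y).
\]
By \eqref{dom} the rule is maximal.
\end{proof}

\subsection{Characterisation of the maximal rules}
Suppose that two people buy the same contract at the same age while a third, whose wealth lies between theirs, waits. We could then spread out the waiting population by exchanging their roles. The next proof does this without changing any later sales.

\begin{proposition}\label{prop:swap}
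Every maximal rule is a band rule.
\end{proposition}

\begin{proof}
Let $\kappa_{t,j}$ be the conditional law of $Z_\tau$ given $(\tau,\xi)=(t,j)\in\cE$, in a version with finite mean. For $x,z>0$ put
\[
e_\pm=e_\pm(t,j,z)=\int(x'-z)^\pm\kappa_{t,j}(dx'),\qquad
q(t,j,x,z)=\frac{e_-\one_{\{x>z\}}+e_+\one_{\{x<z\}}}{1+e_++e_-}.
\]
Then $0\le q\le1$ and
\begin{equation}\label{bal}
\int(x-z)\,q(t,j,x,z)\,\kappa_{t,j}(dx)=0 .
\end{equation}
Let $I(t,j)$ be the smallest relatively closed interval of $\Rp$ that carries $\kappa_{t,j}$. We have $\int q(t,j,x,z)\kappa_{t,j}(dx)>0$ exactly when $z\in\inte I(t,j)$.

\emph{1. (the exchange)} Take two independent copies $(Y^i,\tau^i,\xi^i)$, $i=1,2$, of the rule, with the product filtration. Add at time zero an independent uniform variable $\Upsilon$ on $(0,1)$ and an independent fair coin. On $\{\tau^1\le T\}$ write $x=Z^1_{\tau^1}$ and $z=Z^2_{\tau^1}$, and let
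\[
\Xi=\{\tau^1<\tau^2,\ \Upsilon<q(\tau^1,\xi^1,x,z)\}.
\]
This event is known at time $\tau^1\wedge\tau^2$. On $\Xi$ we exchange the increments of $Y^1$ and $Y^2$ after $\tau^1$, and we exchange the decisions $(\tau^1,\xi^1)$ and $(\tau^2,\xi^2)$. Thus the second individual buys $\xi^1$ at time $\tau^1$, in state $z$. The first waits until $\tau^2$, and her state at time $s\ge\tau^1$ is $(x/z)Z^2_s$. Off $\Xi$ nothing is changed.

The new purchase times are stopping times. Each new path $\widehat Y$ is a copy of $Y$ with increments independent of the past of the filtration. Indeed, $e^{iu\widehat Y_s-s\Psi(u)}$ is obtained by pasting two bounded martingales at a stopping time, so it is a martingale. We use the coin to select one of the two individuals. This gives a new rule, whose waiting population we denote by $\widehat\lambda_t$.

\emph{2. (the profile is unchanged)} The unordered pair of decisions is the same as before, so $\pi$ is unchanged. Let $\mathcal H$ be generated by $(\tau^1,\xi^1)$ and the whole second copy. Then $z$ is $\mathcal H$-measurable, and the conditional law of $x$ given $\mathcal H$ is $\kappa_{\tau^1,\xi^1}$. By \eqref{bal},
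\begin{equation}\label{bal2}
\Ee\big[\one_\Xi\,(x-z)\mid\mathcal H\big]=0 .
\end{equation}
Let $f$ be a bounded Borel function on $\cE$, extended by zero to $t=\infty$. The change in $\int f\,d\tpi$ is
\[
\tfrac12\,\Ee\Big[\one_\Xi\,(x-z)\Big(f(\tau^2,\xi^2)\,Z^2_{\tau^2\wedge T}/z-f(\tau^1,\xi^1)\Big)\Big].
\]
The last factor is $\mathcal H$-measurable, so the change is zero.

\emph{3. (the exchange has probability zero)} Let
\[
\psi(v)=\frac1{1+v}=\int_0^\infty(y-v)^+\frac{2\,dy}{(1+y)^3}.
\]
For $t\in\mathbb D$, maximality gives
\[
0\ge2\int\psi\,d(\widehat\lambda_t-\lambda_t)=\Ee\Big[\one_{\Xi\cap\{\tau^1\le t<\tau^2\}}\Big(\psi\big(\tfrac xzZ^2_t\big)-\psi(Z^2_t)-\psi'(Z^2_t)Z^2_t\,\tfrac{x-z}z\Big)\Big].
\]
The term with $\psi'$ has been inserted using \eqref{bal2}. Since $\psi$ is strictly convex and $x\ne z$ on $\Xi$, the expression in parentheses is strictly positive on $\Xi$. Hence $\Pp(\Xi\cap\{\tau^1\le t<\tau^2\})=0$ for every $t\in\mathbb D$. These events cover $\Xi$, so
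\[
0=\Pp(\Xi)=\int_\cE\pi(dt,dj)\int\lambda_t(dz)\int q(t,j,x,z)\,\kappa_{t,j}(dx).
\]
Therefore $\lambda_t(\inte I(t,j))=0$ outside a $\pi$-null Borel set. We redefine $I(t,j)$ to be empty on that set. Then (B1) and (B2) hold.
\end{proof}

Propositions \ref{prop:max} and \ref{prop:swap} prove parts (a) and (b) of Theorem \ref{thm:main}. Together with Corollary \ref{cor:uniq} they prove part (c), and the theorem is established.

We next give conditions under which no randomisation of the purchase time occurs.

\begin{proposition}\label{prop:entry}
Assume that $Y_t$ has no atoms for $t>0$. Consider a band rule such that $\tau>0$ a.s.\ and $\inte I(t,j)\neq\emptyset$ for $\pi$-a.e.\ $(t,j)$. Then a.s.
\[
\tau=\tau_O:=\inf\{t\in[0,T]:Z_t\in O_t\},\qquad\inf\emptyset=\infty .
\]
Every other band rule with the same profile also buys at time $\tau_O$, a.s.
\end{proposition}

\begin{proof}
Any set of real numbers has a countable subset that approximates each of its points from the right, constant sequences being allowed. Choose such a subset of $\{t:[u,v]\subset O_t\}$ for each pair of rationals $u<v$. By right-continuity of $Z$, the infimum defining $\tau_O$ may be restricted to the union of these subsets. So (B2) gives $\tau\le\tau_O$ a.s.

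If $\tau<\tau_O$, there are $s,s'\in\mathbb D$ with $0<s<\tau\le s'<\tau_O$. Fix $s,s'$ and consider the random open set
\[
\Gamma=\{z>0:\ Z^{s,z}_t\in O_t\text{ for some }t\in[s,s']\}.
\]
As above, countably many $t$ suffice in this definition, so $\Gamma$ is measurable. It is independent of $Z_s$. On the event in question $Z_s\notin\Gamma$. But $Z_s$ belongs to $(Z_s/Z_\tau)I(\tau,\xi)$, an interval whose interior is non-empty and contained in $\Gamma$. Hence $Z_s$ is an endpoint of a component of $\Gamma$. There are countably many such endpoints and $Z_s$ has no atoms, so the event has probability zero.

Another band rule $(\tau',\xi')$ with the same profile has the same $\lambda_t$. It therefore satisfies (B2) for the present band, and so $\tau'\le\tau_O$. The two times have the same law, hence they are equal.
\end{proof}

\begin{remark}
Degenerate intervals cannot be excluded from Theorem \ref{thm:main}. Let $Z$ be a geometric Brownian motion and $m=1$. With probability $1/2$ buy when $Z$ first hits $2$, and otherwise never buy. This is a band rule with $I(t)=\{2\}$. Each $\lambda_t$ with $t>0$ has full support, so every band rule with this profile has $O_t=\emptyset$ for $t>0$.
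\end{remark}

\section{Properties of the stopping region}\label{sec:shape}

From now on $m=1$. Theorem \ref{thm:main}(d) makes a given rule optimal, but other rules may be optimal too. We now show that under mild conditions the band is the whole stopping region.

\begin{theorem}\label{thm:shape}
Assume that $\sigma>0$ and that the terminal payoff $\varphi$ is not affine. Let $\Sigma$ be a compact subset of $[0,T)\times[0,\infty]$ whose sections $\Sigma_t$ are intervals different from $[0,\infty]$. Then there is a tariff whose stopping region is
\[
\cS=\Sigma\cap([0,T]\times\Rp),
\]
and the entry time into $\cS$ is optimal from every starting point. In particular, a compact subset of $[0,T)\times\Rp$ is the stopping region of some tariff if and only if its sections are intervals.
\end{theorem}

\begin{proof}
Put $I(t)=\Sigma_t\cap\Rp$. Take $\phi$ from Proposition \ref{prop:phi} and $L$ as in \eqref{tariff}, and lower $L(t,\cdot)$ by $1$ when $I(t)$ is empty. From every starting point the entry time into the band satisfies (B1) and (B2). Hence it is optimal and $V=\phi$. It remains to prove that, for $t<T$, the function $\phi(t,\cdot)$ is not affine on any open interval disjoint from $I(t)$.

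Call $G=(0,z_1)$ or $G=(z_1,\infty)$ \emph{free} on a time interval if it does not meet $I(t)$ for $t$ in that interval. If $z\in\Rp\setminus I(t)$, then $\Sigma_t$ misses $[0,z]$ or $[z,\infty]$. By compactness, $z$ lies in a set $G$ that is free on a neighbourhood of $t$. For every $t$ there is such a point $z$.

\emph{Step 1.} Let $G$ be free on $[t_0,t_1]$, and let $\phi(t_0,\cdot)$ be affine near some $z_0\in G$. We claim that $\phi(t,\cdot)$ is affine on $G$ for every $t\in(t_0,t_1]$. Put
\[
\chi(s,z)=\phi(s,(1+\eps)z)+\phi(s,(1-\eps)z)-2\phi(s,z)\ge0,
\]
with $\eps>0$ so small that $\chi(t_0,z_0)=0$. Let $\zeta$ be the minimum of $t$ and the exit time of $Z^{t_0,z_0}$ from $G$. Apply \eqref{super} to this same $\zeta$ from the three starting points $z_0$ and $(1\pm\eps)z_0$. Equality holds for $z_0$, so $\Ee\chi(\zeta,Z^{t_0,z_0}_\zeta)\le0$.

By Lemma \ref{lem:levy}, the process has positive probability of staying in $G$ until time $t$ and ending in any given open subinterval of $G$. Hence $\chi(t,\cdot)=0$ on $G$, which proves the claim.

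\emph{Step 2.} Under the same hypothesis we show that $\phi(t_1,\cdot)$ is affine on all of $\Rp$. Fix $t\in(t_0,t_1)$. Let $l$ and $l_1$ be the affine functions that agree on $G$ with $\phi(t,\cdot)$ and $\phi(t_1,\cdot)$. For $z\in G$, let $\zeta$ be the minimum of $t_1$ and the exit time of $Z^{t,z}$ from $G$. Equality in \eqref{super} gives
\[
|l(z)-l_1(z)|=\big|\Ee\big[\phi(\zeta,Z^{t,z}_\zeta)-l_1(Z^{t,z}_\zeta)\big]\big|\le C\,\Ee\big[1+Z^{t,z}_\zeta;\ Z^{t,z}_\zeta\notin G\big].
\]
If $G=(z_1,\infty)$, the right-hand side is at most $C'\,\Pp(Z^{t,z}_\zeta\notin G)$, which tends to zero as $z\to\infty$. If $G=(0,z_1)$, it is at most $C'z\,\widetilde\Pp(Z^{t,z}_\zeta\notin G)$, which is $o(z)$ as $z\to0$. In both cases $l=l_1$.

Now \eqref{super} gives $P_{t_1-t}\big(\phi(t_1,\cdot)-l_1\big)\le0$ on $G$, while $\phi(t_1,\cdot)\ge l_1$ by convexity. Since $Z_{t_1-t}$ has full support, $\phi(t_1,\cdot)=l_1$.

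\emph{Step 3.} Suppose that $\phi(t,\cdot)$ is affine on $\Rp$ for some $t$, and let $t^*$ be the supremum of such times. Choose $G$ free on $[t^*-\eps,t^*+\eps]\cap[0,T]$. By Step 2, $\phi((t^*+\eps)\wedge T,\cdot)$ is affine. This contradicts either the definition of $t^*$ or the equality $\phi(T,\cdot)=\varphi$. So no $\phi(t,\cdot)$ is affine on $\Rp$. Step 2 now shows that, for $t<T$, the function $\phi(t,\cdot)$ is not affine near any point outside $I(t)$.
\end{proof}

Taking $\Sigma=\{t\le T',\ 0\le z\le b(t)\}$ with $T'<T$, we see that every positive continuous function on $[0,T']$ is an optimal boundary. The next result shows that two continuous boundaries determine the tariff, and hence both the price and the fee. It holds for every $Y$ and every terminal payoff.

\begin{proposition}\label{prop:tariff}
Let $0<b_1<b_2<\infty$ be continuous on $[t_1,t_2]\subset[0,T)$, and let $\Sigma=\{(t,z):t\in[t_1,t_2],\ b_1(t)\le z\le b_2(t)\}$. Fix $\varphi$. There are tariffs for which the entry time into $\Sigma$ is optimal from every starting point. They all coincide on $[t_1,t_2]$ and are continuous there.
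\end{proposition}

\begin{proof}
\emph{1. (existence and continuity)} The tariff \eqref{tariff} makes the entry time optimal. Let $z\notin\Sigma_t$ and $s\le t<s'$. Use equality in \eqref{super} from $(s,z)$, up to the minimum of $s'$ and the exit time from a small neighbourhood of $z$. Letting $s,s'\to t$ shows that the monotone function $\phi(\cdot,z)$ is continuous at $t$.

A one-sided limit of $\phi(s,\cdot)$, as $s\to t$ within $[t_1,t_2]$, is affine on $\Sigma_t$ by continuity of $b_1,b_2$. It agrees with $\phi(t,\cdot)$ outside $\Sigma_t$, hence everywhere. So the chord $L(t,\cdot)$ is continuous in $t$.

\emph{2. (uniqueness)} Let $L,L'$ be two such tariffs and let $w$ be the difference of their value functions. If $\tau$ is the entry time from $(t,z)$, then
\[
w(t,z)=\Ee\big[(L-L')(\tau,Z^{t,z}_\tau);\tau\le T\big].
\]
The gain of this fixed rule touches each value function from below at $z$. Differentiating, we get for a.e.\ $z$
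\[
w_z(t,z)=\widetilde\Ee\big[(A-A')(\tau);\tau\le T\big].
\]

Put $d=\min(b_2-b_1)$ and $\eps=\min(d/8,\min b_1/2)$. By uniform continuity there is $h>0$ such that, for all $t\in[t_1,t_2]$, the process started at $b_1(t)-\eps$ or $b_2(t)+\eps$ enters $\Sigma$ within time $h$ with probability at most $1/4$.

Suppose that $L=L'$ on $\Sigma\cap\{t>s\}$, as is trivially true for $s=t_2$. Let $M$ be the supremum of $|L-L'|$ on $\Sigma\cap\{t\ge s-h\}$. For $t\in[t_1,t_2]$ with $t\ge s-h$ we have $|A-A'|(t)\le2M/d$. The two formulae above then give
\[
|(L-L')(t,b_i(t))|=|w(t,b_i(t))|\le M/4+2M\eps/d\le M/2,\qquad i=1,2 .
\]
Since $L-L'$ is affine in $z$, it follows that $M=0$. Finitely many such steps cover $[t_1,t_2]$.
\end{proof}

\section{Findings for a constant fee}\label{sec:fee}

We return to the contract of \cite{HD,DS}, keeping the L\'evy fund. The fee $K$ is constant and $\varphi=L(T,\cdot)$. The price $a(t)$ is positive and continuous, as it is when computed from an objective mortality force. Thus $A$ and $B$ are continuous. By Lemma \ref{lem:levy} and the standard theory for continuous gains \cite[Sec.~2]{PS}, $\cS$ is closed and the entry time $\tau_{t,z}$ into $\cS$ from $(t,z)$ is optimal. It is enough to consider $\tau\le T$, and the gain of such a rule from $(t,z)$ is
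\begin{equation}\label{lin}
z\,\widetilde\Ee A(\tau)+\Ee B(\tau).
\end{equation}

\begin{proposition}\label{prop:ends}
Suppose $\cS_t\ne\emptyset$. Then $\sup\cS_t=\infty$ if and only if $A(t)=\max_{[t,T]}A$, and $\inf\cS_t=0$ if and only if $B(t)=\max_{[t,T]}B$. If $B$ is strictly increasing, every non-empty $\cS_t$ is unbounded.
\end{proposition}

\begin{proof}
If $A(s)>A(t)$ for some $s>t$, waiting until $s$ beats stopping for large $z$. Otherwise \eqref{lin} shows that $V(t,z)-L(t,z)$ is non-increasing in $z$, so $\cS_t$ is unbounded. The statement for $B$ follows in the same way from $(V-L)/z$.

If $B$ is strictly increasing and $A(s)>A(t)$ for some $s>t$, waiting until $s$ beats stopping for every $z$. In that case $\cS_t$ is empty.
\end{proof}

In the notation of \cite{DS} we have $B'(t)=Ke^{-\rho t}p(t)\ell(t)$. The two-boundary case left open in \cite[Sec.~6]{DS} has $K>0$ and $\ell>0$, so its upper boundary $b_2$ is never finite. More generally, a section with two endpoints in $\Rp$ requires $\ell$ to change sign. Indeed, a positive lower endpoint requires $B$ to increase somewhere, and a finite upper endpoint requires it to decrease somewhere.

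We say that the individual has a \emph{single boundary} if there is $b:[0,T)\to\Rp$ with $\inf b>0$ such that either $\cS_t=(0,b(t)]$ for all $t<T$, or $\cS_t=[b(t),\infty)$ for all $t<T$.

\begin{theorem}\label{thm:ident}
Consider two individuals of the same age, with the same fund, discount rate, price $a(\cdot)$ and constant fee, and with continuous subjective mortality forces $\mu^S_1,\mu^S_2$. Assume that each has a single boundary and that they have the same value of $a^S_{\eta+T}$. Then $\mu^S_1=\mu^S_2$ on $[\eta,\eta+T]$ under either of the following conditions:
\begin{itemize}
\item[(i)] their stopping regions agree for $0<t<T$;
\item[(ii)] $\sigma>0$, neither buys at time zero, and their rules $\tau_{0,1}$ have the same profile.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{1. (a linear equation)} We use the envelope argument familiar from mechanism design. The resulting identity plays the role of the transfer formula in \cite{KS}. Consider one individual and put $\bar A=A-A(T)$, $\bar B=B-B(T)$ and $\bar V=V-\varphi\ge0$. The rule $\tau_{t,z}$ gives a supporting line of $\bar V(t,\cdot)$ at $z$, with intercept $\Ee\bar B(\tau_{t,z})$. Hence
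\begin{equation}\label{env}
\frac{\partial}{\partial z}\frac{\bar V(t,z)}z=-\frac{\Ee\bar B(\tau_{t,z})}{z^2}\qquad\text{for a.e. }z .
\end{equation}

If $\cS_t=(0,b(t)]$ for all $t<T$, Proposition \ref{prop:ends} shows that $A$ attains its maximum only at $T$. So $\bar A\le0$, and $\bar V(t,z)/z\to0$ as $z\to\infty$. If $\cS_t=[b(t),\infty)$, the same proposition gives $\bar B\le0$. Then
\[
\bar V(t,z)/z\le\|\bar A\|_\infty\,\widetilde\Pp(\tau_{t,z}<T)\to0\qquad\text{as }z\to0 .
\]
Integrating \eqref{env} over $\Rp\setminus\cS_t$ we obtain
\begin{equation}\label{volt}
\bar A(t)+\frac{\bar B(t)}{b(t)}=\pm\int_{\Rp\setminus\cS_t}\Ee\bar B(\tau_{t,z})\,\frac{dz}{z^2},
\end{equation}
with the plus sign in the first case and the minus sign in the second. In both cases
\begin{equation}\label{ker}
\int_{\Rp\setminus\cS_t}\Pp(\tau_{t,z}<T)\,\frac{dz}{z^2}\le\frac{\Ee\sup_{s\le T}Z_s}{\inf b}<\infty .
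\end{equation}

\emph{2. (condition (i))} Divide the payoff of individual $i$ by $p_i(T)$, which does not change her stopping region. Put $u_i(t)=e^{-\rho t}p_i(t)/p_i(T)$ and $u=u_1-u_2$, so that $u(T)=0$. Now let $\bar A,\bar B$ denote the differences between the two rescaled pairs. Since \eqref{volt} is linear, these differences satisfy it for $0<t<T$. By \eqref{ker},
\begin{equation}\label{AleB}
|\bar A(t)|\le C\sup_{[t,T]}|\bar B| .
\end{equation}

The rescaled values of $D(T)$ are both equal to $e^{-\rho T}a^S_{\eta+T}$. Also $\mu^S_i(\eta+t)u_i=-u_i'-\rho u_i$. Integrating by parts in \eqref{AB} gives
\begin{align*}
\bar A(t)&=-e^{(\theta-\alpha)t}u(t)-(\theta-\rho)\int_t^Te^{(\theta-\alpha)s}u(s)\,ds+\frac{e^{(\theta-\alpha)t}}{a(t)}\int_t^Tu(s)\,ds,\\
\bar B(t)&=-\frac K{a(t)}\int_t^Tu(s)\,ds .
\end{align*}
With \eqref{AleB} this yields $|u(t)|\le C'\int_t^T|u(s)|ds$. Gronwall's lemma gives $u=0$, and so the mortality forces agree.

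\emph{3. (condition (ii))} Both rules are band rules, so by Theorem \ref{thm:main}(c) they have the same $\lambda_t$. Consider either individual, and let $0<t<T$ and $z\notin\cS_t$. Since $\cS$ is closed, $b$ is upper semicontinuous in the first case, and hence bounded on $[0,t]$. In the second case it is lower semicontinuous and bounded away from zero. Either way there is a continuous path from $(0,1)$ to $(t,z)$ that avoids $\cS$.

By Lemma \ref{lem:levy}, $z$ belongs to the support of $\lambda_t$. Thus the support of $\lambda_t$ is the closure of $\Rp\setminus\cS_t$, and condition (i) holds.
\end{proof}

If both stopping regions lie above their boundaries, Remark \ref{rem:shir} shows that equality of the laws of the purchase age suffices in (ii).

\section{Final remarks}\label{sec:final}

Theorem \ref{thm:main} places no restriction on the motives behind the observed rule. These may include risk aversion or private news about health, provided the rule does not anticipate the fund. So counts and amounts of purchases cannot reject the risk-neutral model with deterministic mortality if the perceived tariff is left free. They do determine the law of age and wealth at purchase within the class of band rules.

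The tariffs of Theorems \ref{thm:main} and \ref{thm:shape} are in general only Borel. They need not come from a constant fee and a smooth objective mortality force, and Proposition \ref{prop:ends} describes a restriction in that smaller class. We make no claim about monotonicity of the boundary for a particular law such as Gompertz--Makeham. When $m>1$ and the intervals of two contracts overlap, uniqueness concerns age and wealth at purchase. We do not claim that the allocation of buyers between those contracts is unique.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:levy}}
Choose $c$ with $\Pp(\inf_{t\le T}Y_t>-c)\ge1/2$. The strong Markov property at the first passage above $y$ gives
\[
\Pp\big(\sup\nolimits_{t\le T}Y_t>y\big)\le2\,\Pp(Y_T>y-c).
\]
Hence $\Ee\sup_{t\le T}Z_t\le2e^c$.

For the second claim, write $Y$ as the sum of three independent processes: a Brownian motion with drift, the compensated jumps of size at most $r$, and the remaining jumps. For small $r$, Doob's inequality shows that the second process stays in $(-\eps/2,\eps/2)$ with positive probability. The third vanishes on $[0,T]$ with positive probability. The first stays within $\eps/2$ of $\omega$ with positive probability, because Wiener measure has full support. \hfill$\square$

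\subsection*{Proof of Lemma \ref{lem:shadow}}
First let $m=1$. Let $Q$ be the quantile function of $\lambda$ on $(0,a_0+a_1)$. Since
\[
\int_0^sQ(v)\,dv=\sup_{y>0}\big(sy-U_\lambda(y)\big),\qquad 0\le s\le a_0+a_1,
\]
the hypothesis gives $\int_0^{a_1}Q\le c_1$ and $\int_0^{a_0}Q\le c_0$. The second inequality says that $\int_{a_0}^{a_0+a_1}Q\ge c_1$. By continuity there is $s\in[0,a_0]$ with $\int_s^{s+a_1}Q=c_1$. If $a_1=0$, then $c_1=0$ and there is nothing to prove.

Otherwise let $\kappa_1$ be the image under $Q$ of Lebesgue measure on $(s,s+a_1)$, and let $\kappa_0=\lambda-\kappa_1$. Put $z_-=Q(s+)\ge0$ and $z_+=Q((s+a_1)-)\le\infty$. Then $\kappa_1$ is carried by $[z_-,z_+]$ and $\kappa_0$ does not charge $(z_-,z_+)$.

The function $U_{\kappa_1}-h$ is non-negative. It vanishes outside $(z_-,z_+)$ and tends to zero at both ends of that interval. So $U_{\kappa_0}$ is a convex minorant of $U_\lambda-h$. If $g$ is another one, then $g-U_{\kappa_0}\le U_{\kappa_1}-h$. On $(z_-,z_+)$ the left-hand side is convex, because $U_{\kappa_0}$ is affine there. Hence $g\le U_{\kappa_0}$ everywhere.

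For general $m$, write $h=h'+h''$ with $h'(y)=(a_my-c_m)^+$. Apply the case just proved to $(a_m,c_m)$ and the sum of the other pairs. The remaining measure has potential $\conv(U_\lambda-h')$, which dominates the convex function $h''(y)+(a_0y-c_0)^+$. We conclude by induction, using
\[
\conv\big(\conv(U_\lambda-h')-h''\big)=\conv(U_\lambda-h).
\]
This identity holds because $g+h''$ is a convex minorant of $U_\lambda-h'$ whenever $g$ is a convex minorant of $U_\lambda-h$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{An} S.V. Anulova, On Markov stopping times with a given distribution for a Wiener process, \emph{Theory Probab. Appl.} 25 (1980).

\bibitem{BC} J.R. Baxter and R.V. Chacon, Compactness of stopping times, \emph{Z. Wahrsch. Verw. Gebiete} 40 (1977).

\bibitem{BCH} M. Beiglb\"ock, A.M.G. Cox and M. Huesmann, Optimal transport and Skorokhod embedding, \emph{Invent. Math.} 208 (2017).

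\bibitem{BEES} M. Beiglb\"ock, M. Eder, C. Elgert and U. Schmock, Geometry of distribution-constrained optimal stopping problems, \emph{Probab. Theory Related Fields} 172 (2018). arXiv:1612.01488.

\bibitem{BHN} M. Beiglb\"ock, D. Hobson and D. Norgilas, The potential of the shadow measure, \emph{Electron. Commun. Probab.} 27 (2022).

\bibitem{BJ} M. Beiglb\"ock and N. Juillet, On a problem of optimal transport under marginal martingale constraints, \emph{Ann. Probab.} 44 (2016).

\bibitem{Bu} M. Buttarazzi, Optimal annuitization time under a mortality shock, arXiv:2604.09342.

\bibitem{CCCS} X. Chen, L. Cheng, J. Chadam and D. Saunders, Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions, \emph{Ann. Appl. Probab.} 21 (2011). arXiv:1112.5305.

\bibitem{DL} T. De Angelis and D. Lamberton, A probabilistic approach to continuous differentiability of optimal stopping boundaries, arXiv:2405.16636.

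\bibitem{DS} T. De Angelis and G. Stabile, On the free boundary of an annuity purchase, \emph{Finance Stoch.} 23 (2019), 97--137. arXiv:1707.09494.

\bibitem{DM} P. Dworczak and G. Martini, The simple economics of optimal persuasion, \emph{J. Polit. Econ.} 127 (2019).

\bibitem{EJ} E. Ekstr\"om and S. Janson, The inverse first-passage problem and optimal stopping, \emph{Ann. Appl. Probab.} 26 (2016). arXiv:1508.07827.

\bibitem{GHV} R. Gerrard, B. H{\o}jgaard and E. Vigna, Choosing the optimal annuitization time post-retirement, \emph{Quant. Finance} 12 (2012).

\bibitem{HD} D. Hainaut and G. Deelstra, Optimal timing for annuitization, based on jump diffusion fund and stochastic mortality, \emph{J. Econom. Dynam. Control} 44 (2014).

\bibitem{KW} J. Kiefer and L. Weiss, Some properties of generalized sequential probability ratio tests, \emph{Ann. Math. Statist.} 28 (1957).

\bibitem{KlS} A. Klump and M. Savov, Conditions for existence and uniqueness of the inverse first-passage time problem applicable for L\'evy processes and diffusions, \emph{Ann. Appl. Probab.} 35 (2025).

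\bibitem{KS} T. Kruse and P. Strack, An inverse optimal stopping problem for diffusion processes, \emph{Math. Oper. Res.} 44 (2019). arXiv:1406.0209.

\bibitem{LPG} X. Liang, X. Peng and J. Guo, Optimal investment, consumption and timing of annuity purchase under a preference change, \emph{J. Math. Anal. Appl.} 413 (2014).

\bibitem{MY} M.A. Milevsky and V.R. Young, Annuitization and asset allocation, \emph{J. Econom. Dynam. Control} 31 (2007).

\bibitem{PS} G. Peskir and A. Shiryaev, \emph{Optimal Stopping and Free-Boundary Problems}, Birkh\"auser, 2006.

\bibitem{St} G. Stabile, Optimal timing of the annuity purchase: combined stochastic control and optimal stopping problem, \emph{Int. J. Theor. Appl. Finance} 9 (2006).

\bibitem{W} L. Weiss, Testing one simple hypothesis against another, \emph{Ann. Math. Statist.} 24 (1953).

\bibitem{Y} M.E. Yaari, Uncertain lifetime, life insurance, and the theory of the consumer, \emph{Rev. Econ. Stud.} 32 (1965).

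\end{thebibliography}

\end{document}
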